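# Extrapolated Trees for Regression under Rough Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

An extrapolated tree predicts with a signed combination of cell averages whose weights do not depend on the data. We ask how smooth the design density must be for such a combination to work, and show that the answer depends on the geometry of the cells. Let the regression function be $s$-Hölder and the density be $\beta$-Hölder. With homothetic cells, as in the *extrapolated random tree for regression* (ERTR), the best rate is $n^{-2\gamma/(2\gamma+d)}$ with $\gamma=s\wedge(1+\beta)$. In particular, the rate previously stated for ERTR under a merely bounded density does not hold. With axis-parallel cells from any number of trees, the best index is exactly $\gamma=s\wedge(1+2\beta)$. We attain it with a *facewise extrapolated forest*, which needs half the density smoothness required by the existing theory of debiased Mondrian forests. Finally, for $d\ge2$, an *obliquely extrapolated tree* attains the minimax rate for every $s$ and every $\beta>0$.

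## 1. Introduction

Regression trees and forests predict by averaging the responses over cells that contain the query. When the partitions are drawn independently of the sample, their rates are well understood. For instance, Mondrian trees are minimax optimal up to smoothness one, and Mondrian forests up to smoothness two away from the boundary (Mourtada et al., 2020).

Several authors use negative weights to exploit more smoothness. Samworth (2012) and Okuno & Shimodaira (2020) do so for nearest neighbours, assuming a smooth design density. Cattaneo et al. (2025) apply the generalized jackknife (Schucany & Sommers, 1977) to Mondrian forests. They obtain the smoothness index $s\wedge(1+\beta)$, which is the best guarantee we know for data-independent combinations of cell averages. Cai et al. (2023) propose ERTR, which shrinks a leaf homothetically towards the query and extrapolates to ratio zero. Their Theorem 3.1 states the minimax rate, up to logarithms, for every density bounded above and below.

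That statement is striking because a cell average is pulled towards the side of the cell where the density is higher. Local polynomial fits remove this *design bias* with weights computed from the observed covariates (Fan, 1992; for forests, see Zhang et al., 2024). ERTR would remove it without looking at them. However, the expansion coefficients $b_j$ in the proof of Proposition 2.4 of Cai et al. depend on the ratio through the density, and Section 4 gives a counterexample to the theorem.

This leaves a natural question: *how much design bias can be cancelled by weights fixed in advance, if the cell may shrink in other ways?* A homothety moves all faces together. We find that moving $m$ disjoint pieces of the boundary independently cancels every term of degree below $m$ in the unknown fluctuation of the density. An interval has two such pieces, a box turns out to be no better, and a polygon can have as many as we wish. Our contributions are the following.

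(i) We determine the exact rate of homothetic extrapolation, whose index is $s\wedge(1+\beta)$.

(ii) We construct the *facewise extrapolated forest for regression* (FEFR), with index $s\wedge(1+2\beta)$, and prove that no axis-parallel rule does better. Applied to Mondrian trees, its weights improve the rate of Cattaneo et al. whenever $s>1+\beta$.

(iii) We construct the *obliquely extrapolated tree for regression* (OETR), which is minimax optimal under any Hölder condition on the density when $d\ge2$. O'Reilly (2024) proved an advantage of oblique splits for ridge functions. The advantage here holds on isotropic Hölder classes and comes from the design.

The lower bounds allow arbitrary query-dependent weights of polynomial size on cells of volume at least $\log^2n/n$.

## 2. Methodology

Section 2.1 fixes the notation and Section 2.2 defines extrapolation rules. Section 2.3 introduces the kernels from which we build FEFR in Section 2.4 and OETR in Section 2.5.

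### 2.1. Preliminaries

We observe an i.i.d. sample $D=\{(X_i,Y_i)\}_{i=1}^n$ from a law $\mathrm P$ on $\mathcal X\times[-1,1]$, where $\mathcal X=[0,1]^d$. Write $f^*(x)=\mathbb E(Y\mid X=x)$, and let $\rho$ be the density of $X$.

For $\gamma>0$, the norm $\|g\|_{C^\gamma}$ is the largest of the sup norms of the partial derivatives of order at most $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of top order. Fix $s,\beta>0$ and $c_L\ge2$, and put $k=\lceil s\rceil-1$. The class $\mathcal P(s,\beta)$ consists of the laws with
$$\|f^*\|_{C^s}\le c_L,\qquad \|\rho\|_{C^\beta}\le c_L,\qquad \rho\ge1/c_L .$$
The worst-case excess risk, and the rate with index $\gamma$, are
$$\mathcal E_n(\hat f):=\sup_{\mathrm P\in\mathcal P(s,\beta)}\mathbb E\int(\hat f-f^*)^2\,d\mathrm P_X,\qquad \mathfrak r_n(\gamma):=n^{-2\gamma/(2\gamma+d)} .$$
The usual minimax rate is $\mathfrak r_n(s)$ (Stone, 1982). All bounds are for sufficiently large $n$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,s,\beta,c_L$ and the fixed parameters of the method.

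Let $\Pi_N$ be the polynomials of degree at most $N$, and let $[m]=\{1,\dots,m\}$. For a set $B$ of volume $|B|>0$, put
$$\langle g\rangle_B=|B|^{-1}\int_Bg,\qquad \mathrm{Cov}_B(g,g')=\langle gg'\rangle_B-\langle g\rangle_B\langle g'\rangle_B .$$
Let $f_{\mathrm D}(B)$ be the mean response of the sample points in $B$, or $0$ if there are none. Its population version is $f_{\mathrm P}(B)=\mathbb E(Y\mid X\in B)$.

### 2.2. Extrapolation Rules

The random tree of Cai et al. halves every cell along a uniformly chosen longest edge, $p$ times. With $h=2^{-p/d}$, the leaf $A(x)$ containing $x$ has volume $h^d$, and its edge lengths differ by a factor of at most two. Its homothetic cells are $A_r(x)=x+r(A(x)-x)$ for $0<r\le1$.

ERTR fits a polynomial of degree $L\le V-1$ to the pairs $(r_i,f_{\mathrm D}(A_{r_i}(x)))$, where $r_i=i/V$, and returns the intercept. It therefore equals
$$\sum_{i=1}^Vw_if_{\mathrm D}(A_{r_i}(x)),\qquad\text{where }\sum_iw_ir_i^j=\mathbf 1\{j=0\}\text{ for }0\le j\le L.\tag{1}$$

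**Definition 2.1.** An *extrapolation rule* is an estimator
$$f_{\mathrm D,w}(x)=\int f_{\mathrm D}(B)\,w_x(dB),$$
where $w_x$ is a finite signed measure on convex cells $B$ with $x\in B\subset\mathcal X$. It may depend measurably on $n$, $x$ and a random element $Z$ independent of $D$, but not on $D$. The rule is

- *homothetic* if $w_x$ is carried by the cells $A_r(x)$ of one random tree, of any depth;
- *axis-parallel* if $w_x$ is carried by products of intervals;
- *regular* if its cells have volume at least $\log^2n/n$ and $\|w_x\|_{\mathrm{TV}}\le n^{c_w}$ for a fixed $c_w>0$.

Purely random forests, debiased Mondrian forests and averages of ERTRs over random partitions are all axis-parallel rules.

If $\rho$ is proportional to $1+g$ on $B$, then
$$f_{\mathrm P}(B)=\langle f^*\rangle_B+\frac{\mathrm{Cov}_B(f^*,g)}{1+\langle g\rangle_B}.\tag{2}$$
Classical extrapolation treats the first term, and treats the second only to the extent that $g$ is smooth. We instead expand the second term in powers of $g$ and cancel the leading terms for *every* bounded $g$.

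### 2.3. Urn Kernels

Given $x,z_1,\dots,z_m\in\mathbb R^d$, put $\mu_\emptyset(q)=q(x)$ and $\mu_S(q)=|S|^{-1}\sum_{i\in S}q(z_i)$ for nonempty $S\subset[m]$.

**Proposition 2.2.** *Let $K_1,\dots,K_m\ge0$ be bounded, compactly supported functions on $\mathbb R^d$ with positive integrals, and let $N\ge0$. There are functions $F_S$, $S\subset[m]$, with $F_\emptyset=1$, such that $F_S$ is $\prod_{i\in S}K_i(z_i)$ times a polynomial in $x$ and $(z_i)_{i\in S}$, and*
$$\int F_S\,q(z_j)\,dz_j=F_{S\setminus j}\;\mu_{S\setminus j}(q)\qquad\text{for all }j\in S,\ q\in\Pi_N.\tag{3}$$

We call these *urn kernels of order $N$*. Tested against polynomials, each $z_j$ behaves like a copy of a uniformly chosen other point, as in a Pólya urn (Blackwell & MacQueen, 1973). Negative values make this possible even when the supports of the $K_i$ are disjoint.

### 2.4. Facewise Extrapolated Forest for Regression

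Let $J=\lceil2(\beta\vee1)\rceil$ and $N=k+J\lceil\beta\rceil$. Take one-dimensional urn kernels of order $N$ with $m=2$, $x=0$, $K_1\in C_c^\infty(-1,-\frac12)$ and $K_2\in C_c^\infty(\frac12,1)$. Define
$$\kappa(a,b)=-\tfrac12(b-a)^2\,\partial_a\partial_bF_{\{1,2\}}(a,b).$$
For a bandwidth $h$, put $h_\ell=\min(h,x_\ell,1-x_\ell)$ and $v(x)=\prod_{\ell=1}^dh_\ell$. FEFR returns $0$ if $v(x)<\log^2n/n$. Otherwise it returns
$$\int f_{\mathrm D}\Big(\prod_{\ell=1}^d[x_\ell+h_\ell a_\ell,\ x_\ell+h_\ell b_\ell]\Big)\prod_{\ell=1}^d\kappa(a_\ell,b_\ell)\,da\,db.\tag{4}$$
Thus each of the $2d$ faces has its own ratio.

### 2.5. Obliquely Extrapolated Tree for Regression

Let $d\ge2$ and $m\ge2$. After rescaling and possibly reflecting the leaf, we may assume that $A(x)=[0,1]^d$ and $x_2\le1/2$.

Fix a concave piecewise linear function $\phi:[0,1]\to[3/4,1]$ with knots $0=t_1<\dots<t_m=1$ and distinct slopes. The polytope $Q=\{z\in[0,1]^d:z_2\le\phi(z_1)\}$ has among its vertices the points $v_i=(t_i,\phi(t_i),1,\dots,1)$. Choose a nonzero smooth function $\eta_i\ge0$ with compact support in the interior of the normal cone of $Q$ at $v_i$. For $\theta\in\operatorname{supp}\eta_i$ and $0\le t\le\epsilon$, define
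$$C_i(\theta,t)=\{z\in Q:\theta\cdot(z-v_i)+\epsilon>t\},\qquad K_i(z)=\int\eta_i(\theta)\mathbf 1_{C_i(\theta,0)}(z)\,d\theta .$$
We call $C_i(\theta,t)$ a *cap* at $v_i$. By compactness, $\theta\cdot(z-v_i)\le-c\|z-v_i\|_2$ for $z\in Q$ and some $c>0$. We can therefore fix $\epsilon>0$ so that caps at different vertices are disjoint and all caps lie in $\{z_2>1/2\}$.

**Proposition 2.3.** *Let $F_{[m]}$ be the urn kernel of order $k$ built from these $K_i$. There is a signed measure $\nu_x$ on tuples $C=(C_1,\dots,C_m)$ of caps, one at each $v_i$, with total variation bounded uniformly in $x$, such that*
$$F_{[m]}(z_1,\dots,z_m)=\int\prod_{i=1}^m\mathbf 1_{C_i}(z_i)\,\nu_x(dC).\tag{5}$$

OETR is the rule with weights
$$w_x=\frac1{m!}\int\sum_{S\subset[m]}(-1)^{|S|}\,|B_S|^m\,\delta_{B_S}\,\nu_x(dC),\qquad B_S=Q\setminus\bigcup_{i\in S}C_i,\tag{6}$$
mapped back to the leaf. Each $B_S$ contains $x$, fills at least half of the leaf, and is obtained from the leaf by fewer than $2m$ hyperplane cuts.

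**Algorithm 1** Obliquely Extrapolated Tree for Regression

```
Input: depth p, degree k, number of caps m, query x.
Grow the random tree of depth p and find the leaf A(x);
Map A(x) onto the unit cube so that x_2 <= 1/2;
Form the weights w_x by (5) and (6), and map the cells back;
Output: the integral of the cell averages f_D(B) against w_x.
```

## 3. Theoretical Results

Sections 3.1 to 3.3 give the rates for the three geometries, and Section 3.4 discusses computation. With the stated parameters, ERTR, FEFR and OETR are regular and their weights have bounded total variation.

### 3.1. Convergence Rates for Homothetic Rules

**Theorem 3.1.** *Let $\gamma=s\wedge(1+\beta)$. ERTR with fixed $V-1\ge L\ge k$ and $h\asymp n^{-1/(2\gamma+d)}$ satisfies $\mathcal E_n\lesssim\mathfrak r_n(\gamma)$. Every regular homothetic rule satisfies $\mathcal E_n\gtrsim\mathfrak r_n(\gamma)$.*

The upper bound follows from a standard Taylor argument and has the same index as the bound of Cattaneo et al. The lower bound shows that other ratios or other weights cannot improve it.

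### 3.2. Convergence Rates for Axis-Parallel Rules

**Theorem 3.2.** *Let $\gamma=s\wedge(1+2\beta)$. FEFR with $h\asymp n^{-1/(2\gamma+d)}$ satisfies $\mathcal E_n\lesssim\mathfrak r_n(\gamma)$. Every regular axis-parallel rule satisfies $\mathcal E_n\gtrsim\mathfrak r_n(\gamma)$.*

Hence a regular axis-parallel rule can be minimax optimal if and only if $\beta\ge(s-1)/2$.

Letting $\beta$ tend to zero covers densities that are only bounded above and below. Over that class, every such rule has worst-case risk $\gtrsim n^{-2/(2+d)-\varepsilon}$ for each $\varepsilon>0$, however large $s$ is. This is essentially the rate of a tree without extrapolation.

The weights of FEFR can also be placed on ordinary Mondrian trees.

**Corollary 3.3.** *Fix $x\in(0,1)^d$, and take $\gamma$ and $h$ as in Theorem 3.2. Draw $T\ge n$ independent Mondrian partitions with lifetime $1/h$, and write the cell of $x$ in the $t$-th one as $B_t=\prod_\ell[x_\ell+ha_{t\ell},x_\ell+hb_{t\ell}]$. Then, uniformly over $\mathcal P(s,\beta)$,*
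$$\mathbb E\Big(\frac1T\sum_{t=1}^Tf_{\mathrm D}(B_t)\prod_{\ell=1}^d\kappa(a_{t\ell},b_{t\ell})e^{b_{t\ell}-a_{t\ell}}-f^*(x)\Big)^2\lesssim\mathfrak r_n(\gamma).$$

The jackknife weights a tree by its lifetime. The gain here comes from weighting it by the size of the leaf and the position of the query inside it.

### 3.3. Convergence Rates for OETR

**Theorem 3.4.** *Let $d\ge2$, and choose $m\ge2$ with $1+m(\beta\wedge1)\ge s$. OETR with $h\asymp n^{-1/(2s+d)}$ satisfies*
$$\mathcal E_n\asymp n^{-2s/(2s+d)}.$$

For $s>1+2\beta$, oblique cuts inside a single leaf thus beat every regular axis-parallel forest by a power of $n$. The condition $d\ge2$ is needed: on the line every convex cell is an interval, so Theorem 3.2 applies.

### 3.4. Complexity Analysis

Finitely many averages suffice. Draw $T$ cells independently from $|w_x|/\|w_x\|_{\mathrm{TV}}$ and average the values $\pm\|w_x\|_{\mathrm{TV}}f_{\mathrm D}(B)$, using the sign of $w_x$. Given the data and the tree, the result has mean $f_{\mathrm D,w}(x)$ and variance at most $\|w_x\|_{\mathrm{TV}}^2/T$. So $T=n$ preserves all the rates. Each average involves $O(nh^d)$ observations in expectation.

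The constants may grow very quickly with $m$, $k$ and $d$. Our results concern rates, and we make no claim about performance at practical sample sizes.

## 4. Examples

### 4.1. A Density with One Jump

Let $d=1$, $f^*(x)=x$ and $\rho\propto1+\mathbf 1\{x>1/3\}$. Take ERTR with $V=2$ and $L=1$, that is, $2f_{\mathrm D}(A_{1/2}(x))-f_{\mathrm D}(A(x))$.

At every depth, the jump lies at relative position $1/3$ or $2/3$ in its leaf. The $\rho$-centroid of that leaf then exceeds its midpoint by $h/15$ or $h/12$, respectively. For $x$ in the third of the leaf farthest from the jump, $A_{1/2}(x)$ misses the jump. The population error at $x$ is therefore the midpoint minus the centroid, and the integrated squared error is $\gtrsim h^3$.

For $s=2$, Cai et al. choose $h\asymp(\log n/n)^{1/5}$ and state a risk of order $h^4$. The expected squared sample error is $O(1/(nh))=o(h^3)$ by Proposition A.1. Hence the excess risk is $\gtrsim h^3$ with probability tending to one, and their rate fails for this fixed distribution.

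### 4.2. Three Different Rates

Let $d=2$, $s=3$ and $\beta=1/2$. The best rates of regular rules are as follows.

| Cells | Index | Best rate | Attained by |
|---|---|---|---|
| Homothetic | $3/2$ | $n^{-3/5}$ | ERTR |
| Axis-parallel | $2$ | $n^{-2/3}$ | FEFR |
| Oblique | $3$ | $n^{-3/4}$ | OETR with $m=4$ |

## 5. Conclusion

We have determined how much design smoothness data-independent extrapolation needs in order to be minimax optimal. Homothetic cells need $\beta\ge s-1$, axis-parallel cells need $\beta\ge(s-1)/2$, and for oblique cells in dimension at least two any $\beta>0$ suffices. We do not know the least number of oblique cuts required, or whether oblique rules can be optimal when the density is merely bounded above and below.

## References

Blackwell, D. and MacQueen, J. B. Ferguson distributions via Pólya urn schemes. *The Annals of Statistics*, 1(2):353–355, 1973.

Cai, Y., Ma, Y., Dong, Y., and Yang, H. Extrapolated random tree for regression. In *International Conference on Machine Learning*, PMLR 202, 2023.

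Cattaneo, M. D., Klusowski, J. M., and Underwood, W. G. Inference with Mondrian random forests. arXiv:2310.09702, version of April 2025.

Fan, J. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87(420):998–1004, 1992.

Gordon, W. J. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis*, 8(1):158–177, 1971.

Mourtada, J., Gaïffas, S., and Scornet, E. Minimax optimal rates for Mondrian trees and forests. *The Annals of Statistics*, 48(4):2253–2276, 2020.

Okuno, A. and Shimodaira, H. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Advances in Neural Information Processing Systems*, 33:21889–21899, 2020.

O'Reilly, E. Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458, 2024.

Samworth, R. J. Optimal weighted nearest neighbour classifiers. *The Annals of Statistics*, 40(5):2733–2763, 2012.

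Schucany, W. R. and Sommers, J. P. Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72(358):420–423, 1977.

Stone, C. J. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

Zhang, Y., Ji, W., and Bradic, J. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.

---

Appendix A states the intermediate results, and Appendix B contains all proofs.

## A. Error Analysis

### A.1. Error Analysis for the Upper Bounds

Put $f_{\mathrm P,w}(x)=\int f_{\mathrm P}(B)\,w_x(dB)$. We split the error into the sample error $f_{\mathrm D,w}-f_{\mathrm P,w}$ and the approximation error $f_{\mathrm P,w}-f^*$.

**Proposition A.1.** *If all cells of $w_x$ have volume at least $v$, then*
$$\mathbb E_D\big(f_{\mathrm D,w}(x)-f_{\mathrm P,w}(x)\big)^2\le2c_L\|w_x\|_{\mathrm{TV}}^2/(nv).$$

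The approximation errors rest on two exact identities. The first says that FEFR turns a product of averages into an average of the product, even when one factor is rough.

**Proposition A.2.** *Let $w_x$ be the FEFR weights at a point with $v(x)\ge\log^2n/n$. There is a function $W_x$ supported in $\prod_\ell[x_\ell-h_\ell,x_\ell+h_\ell]$, with $\int|W_x|\lesssim1$ and $\int W_xq=q(x)$ for $q\in\Pi_N$, such that*
$$\int\langle\varphi\rangle_B\prod_i\langle q_i\rangle_B\,w_x(dB)=\int W_x\,\varphi\prod_iq_i\tag{7}$$
*for all bounded $\varphi$ and all finite families of polynomials with $\sum_i\deg q_i\le N$.*

**Proposition A.3.** *For $q\in\Pi_k$, bounded $g$ and $0\le j\le m-2$, the OETR weights satisfy*
$$\int\langle q\rangle_B\,w_x(dB)=q(x),\qquad\int\mathrm{Cov}_B(q,g)\,\langle g\rangle_B^{\,j}\,w_x(dB)=0 .$$

**Proposition A.4.** *We have $|f_{\mathrm P,w}(x)-f^*(x)|\lesssim h^s+h^{1+\tau}$, where*

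1. *$\tau=\beta$ for ERTR with $L\ge k$;*
2. *$\tau=2\beta$ for FEFR, provided $v(x)\ge\log^2n/n$;*
3. *$\tau=m(\beta\wedge1)$ for OETR.*

### A.2. Error Analysis for the Lower Bounds

Fix a regular rule and put $\delta=n^{-1}+\mathcal E_n(f_{\mathrm D,w})^{1/2}$. Write $\|\cdot\|$ for the norm of $L_2(dx\otimes\mathrm P_Z)$. Let $\lambda=n^{-c}$, with $c>0$ fixed, be a test scale unrelated to the cells of the rule. Define
$$T_B^\ell(g,g')=\mathrm{Cov}_B(z_\ell,g)\langle g'\rangle_B+\mathrm{Cov}_B(z_\ell,g')\langle g\rangle_B$$
and the following functions of $(x,Z)$:
$$\Lambda_0(g)=\int\langle g\rangle_B\,dw_x-g(x),\quad\Lambda_1^\ell(g)=\int\mathrm{Cov}_B(z_\ell,g)\,dw_x,\quad\Lambda_2^\ell(g,g')=\int T_B^\ell(g,g')\,dw_x .$$
They extend linearly in each argument to complex functions such as $e_\xi(z)=e^{\mathrm i\xi\cdot z}$. A small risk forces all of them to be small.

**Proposition A.5.** *For all $\xi,\xi'\in\mathbb R^d$,*
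$$\|\Lambda_0(e_\xi)\|\lesssim\delta(1+|\xi|)^s,\tag{8}$$
$$\|\Lambda_1^\ell(e_\xi)\|\lesssim\delta(\lambda^{-1}+|\xi|)^\beta,\qquad\|\Lambda_2^\ell(e_\xi,e_{\xi'})\|\lesssim\delta(\lambda^{-1}+|\xi|)^\beta(\lambda^{-1}+|\xi'|)^\beta.\tag{9}$$
*If $\psi_x$, which may also depend on $Z$, is bounded by a constant and supported on a set of volume $O(\lambda^d)$, then*
$$\Big\|\int\langle\psi_x\rangle_B\,dw_x\Big\|\lesssim\delta\big(1+\sqrt{n\lambda^d}\big).\tag{10}$$

On the other hand, these quantities add up to the total weight of the rule. Put $\lambda_j=2^j\lambda$. Sums over $j$ below run over the $j\ge0$ with $\lambda_j\le1$.

**Proposition A.6.** *Let $x$ be interior to its leaf, and suppose that the fraction $\theta$ of the first edge lying to the right of $x_1$ is in $[1/4,3/4]$. There are $\psi_x$ as in (10) and $g_\theta\in C_c^\infty(-5,5)$, with each derivative bounded uniformly in $\theta$, such that every $B=A_r(x)$ satisfies*
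$$1=\langle\psi_x\rangle_B+\sum_j\lambda_j^{-1}\,\mathrm{Cov}_B\Big(z_1,g_\theta\Big(\frac{z_1-x_1}{\lambda_j}\Big)\Big).\tag{11}$$

**Proposition A.7.** *There are a fixed $\Psi\in C_c^\infty(\mathbb R^d)$ with $\Psi(0)=1$ and $4d$ fixed triples $(\ell,u,\tilde u)$, with $u\in C_c^\infty(\mathbb R)$ and $\tilde u\in C_c^\infty(\mathbb R^d)$, such that every box $B$ with $x\in B\subset\mathcal X$ satisfies*
$$1=\Big\langle\Psi\Big(\frac{z-x}\lambda\Big)\Big\rangle_B+\sum_j\lambda_j^{-1}\sum_{(\ell,u,\tilde u)}T_B^\ell\Big(u\Big(\frac{z_\ell-x_\ell}{\lambda_j}\Big),\tilde u\Big(\frac{z-x}{\lambda_j}\Big)\Big).\tag{12}$$

## B. Proofs

### B.1. Proofs Related to Section 2

*Proof of Proposition 2.2.* We prove (3) for degree $N_S=2^{m-|S|}N$ by induction on $|S|$, using a Boolean sum of commuting projections (Gordon, 1971).

For $j\in S$, let $(e_{ja})_a$ be an orthonormal basis of $\Pi_{N_S}$ in $L_2(K_j)$. Define
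$$R_jF=K_j(z_j)\sum_ae_{ja}(z_j)\int F\,e_{ja}(z_j)\,dz_j,\qquad G_j=K_j(z_j)\sum_ae_{ja}(z_j)\,F_{S\setminus j}\,\mu_{S\setminus j}(e_{ja}).$$
The $R_j$ are commuting projections and $R_jG_j=G_j$. Condition (3) is equivalent to $R_jF_S=G_j$.

Let $i\ne j$ lie in $S$, let $U=S\setminus\{i,j\}$, and let $q,q'\in\Pi_{N_S}$. We have $\mu_{S\setminus j}(q)=(q(z_i)+|U|\mu_U(q))/(|U|+1)$. The induction hypothesis for $S\setminus j$ covers degree $2N_S$, so
$$\iint G_j\,q(z_j)q'(z_i)\,dz_j\,dz_i=F_U\,\frac{\mu_U(qq')+|U|\,\mu_U(q)\mu_U(q')}{|U|+1}.$$
The right side is symmetric in $q$ and $q'$, so the same integral of $G_i$ has the same value. Therefore $R_iG_j=R_jG_i$.

With all indices ranging over $S$, set $F_S=\sum_j\prod_{l<j}(I-R_l)G_j$. It has the required polynomial form. Since $R_i(I-R_i)=0$,
$$R_iF_S=\sum_{j\le i}\prod_{l<j}(I-R_l)R_jG_i=\Big(I-\prod_{l\le i}(I-R_l)\Big)G_i=G_i .\qquad\square$$

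*Proof of Proposition 2.3.* Each $K_i$ is positive near $v_i$ in $Q$, so Proposition 2.2 applies. Put $y=z-v_i$. For a multi-index $a$ with $|a|=j\ge1$, we have in the weak sense
$$\partial_\theta^a(\theta\cdot y+\epsilon)_+^j=j!\,y^a\,\mathbf 1\{\theta\cdot y+\epsilon>0\}.$$
Integrating by parts in $\theta$, and using $\theta\cdot y\le0$ for $z\in Q$, gives
$$y^aK_i(z)=(-1)^j\int\!\!\int_0^\epsilon\partial^a\eta_i(\theta)\,\frac{t^{j-1}}{(j-1)!}\,\mathbf 1_{C_i(\theta,t)}(z)\,dt\,d\theta .$$
Together with the definition of $K_i$, this shows that every polynomial multiple of $K_i$ is a signed mixture of cap indicators with finite total variation. Now expand the polynomial factor of $F_{[m]}$ into monomials in the $z_i-v_i$ and take product measures. The coefficients are polynomials in $x$, hence bounded on $[0,1]^d$. $\square$

### B.2. Proofs of the Upper Bounds

*Proof of Proposition A.1.* Let $N_B$ be the number of sample points in $B$. Given $N_B\ge1$, the average $f_{\mathrm D}(B)$ has mean $f_{\mathrm P}(B)$ and variance at most $1/N_B$. If $N_B=0$, the error is at most one. Thus
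$$\mathbb E\big(f_{\mathrm D}(B)-f_{\mathrm P}(B)\big)^2\le\mathbb E\frac2{N_B+1}\le\frac2{n\mathrm P_X(B)}\le\frac{2c_L}{nv}.$$
Minkowski's inequality gives the claim. $\square$

*Proof of Proposition A.2.* First work on the line with $x=0$ and unit bandwidth. Put $W=(F_{\{1\}}+F_{\{2\}})/2$. By (3), $\int Wq=q(0)$ for $q\in\Pi_N$.

Let $\pi(a,b)$ be a symmetric polynomial of degree at most $N$, let $\sigma=(b-a)\pi$, and let $\Phi$ be a primitive of $\varphi$. Two integrations by parts give
$$\iint\kappa\,\pi\,\langle\varphi\rangle_{[a,b]}=-\frac12\iint F_{\{1,2\}}\Big[\sigma_{ab}\big(\Phi(b)-\Phi(a)\big)+\sigma_a\varphi(b)-\sigma_b\varphi(a)\Big].$$
Each of the four terms in the bracket is a polynomial of degree at most $N$ in one of the two variables. By (3), integrating that variable out sets it equal to the other. Since $\sigma$ is antisymmetric, on the diagonal we have $\sigma_{ab}=0$, $\sigma_a=-\pi$ and $\sigma_b=\pi$. Hence
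$$\iint\kappa\,\pi\,\langle\varphi\rangle_{[a,b]}=\int W(z)\,\pi(z,z)\,\varphi(z)\,dz.\tag{13}$$

In general, put $W_x(z)=\prod_\ell h_\ell^{-1}W((z_\ell-x_\ell)/h_\ell)$ and pass to the rescaled coordinates. By multilinearity, we may take the $q_i$ to be monomials. The average of a monomial over $[a,b]$ is a symmetric polynomial of the same degree, and it equals the monomial on the diagonal. So $\prod_i\langle q_i\rangle_B=\prod_\ell\pi_\ell(a_\ell,b_\ell)$, where each $\pi_\ell$ is symmetric of degree at most $N$ and $\prod_\ell\pi_\ell(z_\ell,z_\ell)=\prod_iq_i(z)$. Applying (13) to one coordinate at a time proves (7). $\square$

*Proof of Proposition A.3.* The claims are affine invariant, so we work in the unit cube. The caps in a tuple are disjoint, and
$$\sum_{S\subset[m]}(-1)^{|S|}\Big(y-\sum_{i\in S}y_i\Big)^m=m!\prod_{i=1}^my_i .$$
Taking $y=\int_Qg$ and $y_i=\int_{C_i}g$, we obtain from (5) and (6) that $\int\langle g\rangle_B^m\,dw_x=\int F_{[m]}\prod_ig(z_i)$. Polarization gives
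$$\int\prod_{i=1}^m\langle\varphi_i\rangle_B\,dw_x=\frac1{m!}\sum_\varsigma\int F_{[m]}\prod_{i=1}^m\varphi_{\varsigma(i)}(z_i),\tag{14}$$
where $\varsigma$ runs over the permutations of $[m]$.

For the tuple $(q,1,\dots,1)$, use (3) to integrate out the variables carrying $1$, and then the remaining variable. The result is $q(x)$, which proves the first claim.

For the tuple $(q,g,\dots,g)$, integrate out the variable carrying $q$. For the tuple $(1,qg,g,\dots,g)$, integrate out the variable carrying $1$. In both cases the right side of (14) becomes
$$\frac1m\sum_{j=1}^m\int F_{[m]\setminus j}\;\mu_{[m]\setminus j}(q)\prod_{i\ne j}g(z_i).$$
Subtracting gives $\int\mathrm{Cov}_B(q,g)\langle g\rangle_B^{m-2}\,dw_x=0$. Finally, replace $g$ by $g+c$ for a constant $c$. The covariance is unchanged, and comparing powers of $c$ gives all lower exponents. $\square$

*Proof of Proposition A.4.* In each case $w_x$ has mass one and bounded total variation, and its cells lie within distance $O(h)$ of $x$.

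Let $q$ be the Taylor polynomial of degree $k$ of $f^*-f^*(x)$ at $x$. Write $g=\rho/\rho(x)-1=g_0+g_1$, where $g_0$ is the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$. Then $q(x)=g_0(x)=0$. Within distance $O(h)$ of $x$ we have $q,g_0=O(h)$ and $g_1=O(h^\beta)$. Moreover,
$$f_{\mathrm P}(B)-f^*(x)=M_B+O(h^s),\qquad M_B:=\frac{\langle q(1+g)\rangle_B}{1+\langle g\rangle_B}.$$
It remains to bound $\int M_B\,dw_x$.

*ERTR.* Replacing $g$ by $g_0$ and expanding the denominator gives
$$M_B=\langle q(1+g_0)\rangle_B\sum_{j<k}(-\langle g_0\rangle_B)^j+O(h^{k+1}+h^{1+\beta}).$$
For every multi-index $a$, we have $\langle(z-x)^a\rangle_{A_r(x)}=r^{|a|}\langle(z-x)^a\rangle_{A(x)}$. For $B=A_r(x)$, the main term is therefore a polynomial in $r$ of bounded degree, with no constant term and with $j$-th coefficient $O(h^j)$. By (1), the weights remove the degrees up to $k$. What remains is $O(h^{k+1})=O(h^s)$.

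*FEFR.* Since $J(\beta\wedge1)\ge2\beta$,
$$M_B=\langle q(1+g)\rangle_B\sum_{j<J}(-\langle g\rangle_B)^j+O(h^{1+2\beta}).$$
Substitute $g=g_0+g_1$ and expand. Terms with at most one factor $g_1$ satisfy (7) exactly, by the choice of $N$. For every other term, both sides of (7) are $O(h^{1+2\beta})$. Consequently,
$$\int M_B\,dw_x=\int W_x\,q\,(1+g)\sum_{j<J}(-g)^j+O(h^{1+2\beta})=\int W_x\,q\,\big(1-(-g)^J\big)+O(h^{1+2\beta}).$$
This is $O(h^{1+2\beta})$, because $\int W_xq=q(x)=0$.

*OETR.* As in (2),
$$M_B=\langle q\rangle_B+\mathrm{Cov}_B(q,g)\sum_{j=0}^{m-2}(-\langle g\rangle_B)^j+O\big(h^{1+m(\beta\wedge1)}\big).$$
By Proposition A.3, everything except the remainder integrates to zero. $\square$

*Proof of the upper bounds in Theorems 3.1, 3.2 and 3.4.* The cells of ERTR and OETR have volume $\gtrsim h^d$. Propositions A.1 and A.4 give $\mathcal E_n\lesssim h^{2\gamma}+1/(nh^d)$, with $\gamma=s$ for OETR. The stated choices of $h$ give the rates.

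The cells of FEFR have volume at least $v(x)$. Outside $\mathcal X'=[1/n,1-1/n]^d$ the estimator is zero, and this set contributes $O(1/n)$. In each coordinate,
$$\int_{1/n}^{1-1/n}\frac{dx_\ell}{h_\ell}\le h^{-1}+2\log n\lesssim h^{-1},$$
and the part where $h_\ell<h$ contributes at most $2\log n$. The integrated squared sample error is thus $\lesssim n^{-1}\int_{\mathcal X'}v^{-1}\lesssim1/(nh^d)$.

If $v(x)<\log^2n/n$, then $h_\ell<h$ for some $\ell$. By Markov's inequality, such points of $\mathcal X'$ have measure $\lesssim h^{1-d}\log^3n/n=o(1/(nh^d))$, and the error there is at most one. Elsewhere Proposition A.4 applies. Again $\mathcal E_n\lesssim h^{2\gamma}+1/(nh^d)$. $\square$

*Proof of Corollary 3.3.* By Proposition 1 of Mourtada et al. (2020), the cell of $x$ is distributed as $\prod_\ell[(x_\ell-hE_\ell)\vee0,\,(x_\ell+hE'_\ell)\wedge1]$, with independent standard exponential variables $E_\ell,E'_\ell$.

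For large $n$ we have $x\in[h,1-h]^d$, so truncated cells receive weight zero. On the support of $\kappa$, the pair $(a_{t\ell},b_{t\ell})$ has density $e^{a-b}$. Given $D$, the summands are therefore i.i.d. and bounded, with mean (4). Propositions A.1 and A.4 bound the mean squared error by a constant times $h^{2\gamma}+1/(nh^d)+1/T$. $\square$

### B.3. Proofs of the Lower Bounds

*Proof of Proposition A.5.* A cell of a regular rule is empty with probability at most $\exp(-\log^2n/c_L)$. This is $O(1/n)$ even after multiplication by $n^{c_w}$. Since $\mathbb E_Df_{\mathrm D}(B)=f_{\mathrm P}(B)\Pr(N_B\ge1)$, Jensen's inequality gives
$$\|f_{\mathrm P,w}-f^*\|\lesssim\delta\qquad\text{for all }\mathrm P\in\mathcal P(s,\beta).\tag{15}$$

Take the uniform design, and let $f^*$ be the real or imaginary part of $e_\xi$ divided by $C(1+|\xi|)^s$, with $C$ a large constant. Then (15) gives (8).

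Next let $g$ be real, with $\|g\|_\infty\le1$ and $\|g\|_{C^\beta}\le\lambda^{-\beta}$. For $|t|\le1/3$, the choices $f^*(z)=z_\ell$ and $\rho\propto1+t\lambda^\beta g$ define a law in $\mathcal P(s,\beta)$. Choose a fixed $J_0\ge2$ with $n^{c_w}\lambda^{\beta J_0}\le1/n$. By (2) and (15),
$$\sup_{|t|\le1/3}\Big\|\Lambda_0(z_\ell)+\sum_{j=1}^{J_0}t^j\lambda^{j\beta}\int\mathrm{Cov}_B(z_\ell,g)(-\langle g\rangle_B)^{j-1}dw_x\Big\|\lesssim\delta .$$
Each coefficient of this polynomial in $t$ is a fixed linear combination of its values at $J_0+1$ points. Hence $\|\Lambda_1^\ell(g)\|\lesssim\delta\lambda^{-\beta}$ and $\|\Lambda_2^\ell(g,g)\|\lesssim\delta\lambda^{-2\beta}$. Polarization extends the second bound to pairs $g,g'$ of such functions. The real and imaginary parts of $e_\xi/(C(1+\lambda|\xi|)^\beta)$ are such functions, which proves (9).

For (10), take the uniform design and let $Y$ be an independent uniform sign, so that $f^*=0$. The statistic $U=\sum_iY_i\psi_x(X_i)$ satisfies
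$$\mathbb E_DU^2\lesssim n\lambda^d,\qquad\mathbb E_D[U f_{\mathrm D}(B)]=\langle\psi_x\rangle_B\Pr(N_B\ge1).$$
By the Cauchy–Schwarz inequality,
$$\Big|\int\langle\psi_x\rangle_B\,dw_x\Big|\lesssim\sqrt{n\lambda^d}\,\big(\mathbb E_Df_{\mathrm D,w}(x)^2\big)^{1/2}+n^{-1}.$$
Taking norms gives (10). $\square$

For the next two proofs, fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

*Proof of Proposition A.6.* Let $B_t$, $t>0$, be the homothetic image of the leaf about $x$ whose first edge has length $t$. Its volume is $c_At^d$, with $c_A\le2^{d-1}$. On the boundary of $B_t$, set
$$\psi_x=\chi(t/\lambda)+\frac{t}{d\lambda}\chi'(t/\lambda).$$
Then $\psi_x$ is bounded and supported in $B_{2\lambda}$. Integrating over these boundaries gives $\langle\psi_x\rangle_{B_t}=\chi(t/\lambda)$.

Put $\omega(t)=\chi(t/2)-\chi(t)$. Let $H(t)=(t\omega(t))'/t$ for $t>0$ and $H(t)=0$ for $t\le0$. Define
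$$g_\theta(z)=\frac1\theta H\Big(\frac z\theta\Big)-\frac1{1-\theta}H\Big(\frac{-z}{1-\theta}\Big).$$
On $I=[-(1-\theta)t,\theta t]$ we have $\int_Ig_\theta=0$ and $\int_Izg_\theta=\int_0^tyH(y)\,dy=t\omega(t)$. So $\mathrm{Cov}_I(z,g_\theta)=\omega(t)$.

By scaling, the $j$-th summand of (11) for $B=B_t$ equals $\omega(t/\lambda_j)$. Since $t\le1$, the sum telescopes to $1-\chi(t/\lambda)$. $\square$

*Proof of Proposition A.7.* Put $\psi=(z^2\chi(z)/2)''$, which equals $1$ on $[-1,1]$. Then
$$\psi(z/2)-\psi(z)=G''(z)+G''(-z),\qquad G(z):=\tfrac12z^2\big(\chi(z/2)-\chi(z)\big)\mathbf 1\{z>0\},$$
and $G$ is smooth with support in $[1,4]$. Choose $u_0,u_1\in C_c^\infty(0,1)$ with $\int z^ju_i=\mathbf 1\{i=j\}$ for $i,j\in\{0,1\}$.

For an interval $I=[a,b]$ containing $0$,
$$(b-a)^2\,T_I(g,g')=\iint_{I^2}g(z)g'(z')(z+z'-a-b)\,dz\,dz' .$$
It follows that
$$(b-a)^2\,T_I(u_0,G'')=-aG'(b)-G(b),\qquad(b-a)^2\,T_I\big(u_1,(zG)''\big)=bG'(b)+G(b).$$
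Indeed, for $b\le1$ all these terms vanish, and for $b>1$ the interval contains the supports of $u_0$ and $u_1$. Adding the two identities gives
$$T_I(u_0,G'')+T_I\big(u_1,(zG)''\big)=\frac{G'(b)}{b-a}=\langle G''\rangle_I .$$
Under reflection, $T_I(g(-\cdot),g'(-\cdot))=-T_{-I}(g,g')$, so $\langle G''(-\cdot)\rangle_I$ has a representation of the same kind. We obtain four fixed pairs $(u,\bar u)$ of functions in $C_c^\infty(\mathbb R)$ with
$$\langle\psi(\cdot/2)-\psi\rangle_I=\sum T_I(u,\bar u)\qquad\text{for all intervals }I\ni0 .$$

Now let $\Psi(z)=\prod_\ell\psi(z_\ell)$. Then
$$\Psi(z/2)-\Psi(z)=\sum_\ell\big(\psi(z_\ell/2)-\psi(z_\ell)\big)\zeta_\ell(z),\qquad\zeta_\ell(z)=\prod_{i<\ell}\psi(z_i/2)\prod_{i>\ell}\psi(z_i).$$
Put $\tilde u(z)=\bar u(z_\ell)\zeta_\ell(z)$. For a box $B=\prod_\ell I_\ell$ containing $0$, we have $T_B^\ell(u(z_\ell),\tilde u)=T_{I_\ell}(u,\bar u)\langle\zeta_\ell\rangle_B$. Therefore
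$$\langle\Psi(\cdot/2)-\Psi\rangle_B=\sum_{(\ell,u,\tilde u)}T_B^\ell\big(u(z_\ell),\tilde u\big).$$
Apply this to the boxes $(B-x)/\lambda_j$ and sum over $j$. Undoing the scaling produces the factors $\lambda_j^{-1}$. The left sides telescope to $1-\langle\Psi((z-x)/\lambda)\rangle_B$, because $\Psi=1$ on $[-1,1]^d$. $\square$

*Proof of the lower bounds in Theorems 3.1, 3.2 and 3.4.* We show that
$$1\lesssim\delta\big(\lambda^{-\gamma}+\sqrt{n\lambda^d}\big)\tag{16}$$
holds with $\gamma=s$ for every regular rule, with $\gamma=1+2\beta$ for axis-parallel ones, and with $\gamma=1+\beta$ for homothetic ones.

*Every regular rule.* Fourier inversion writes $\Psi((z-x)/\lambda)$ as an integral of the functions $e_{\xi/\lambda}(z)$. The coefficients decay rapidly in $\xi$, and their moduli do not depend on $x$. Since $\Psi(0)=1$, Minkowski's inequality and (8) give
$$\Big\|\int\big\langle\Psi((z-x)/\lambda)\big\rangle_B\,dw_x-1\Big\|\lesssim\delta\lambda^{-s}.$$
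Combining this with (10) proves (16) for $\gamma=s$.

*Axis-parallel rules.* Integrate (12) against $w_x$. The left side becomes the total mass of $w_x$, which is within $O(\delta)$ of $1$ in norm, by (8) at $\xi=0$. The first term on the right is bounded by (10).

In the remaining terms, expand $u$ and $\tilde u$ by Fourier inversion as above. Since $\lambda_j\ge\lambda$, (9) shows that the $j$-th summand has norm $\lesssim\lambda_j^{-1}\delta\lambda^{-2\beta}$. These bounds sum to $O(\delta\lambda^{-1-2\beta})$, which proves (16) for $\gamma=1+2\beta$.

*Homothetic rules.* Restrict to the pairs $(x,Z)$ covered by Proposition A.6, which have measure $1/2$, and argue in the same way with (11). The function $g_\theta$ now depends on $(x,Z)$, but $\sup_\theta|\widehat{g_\theta}(\xi)|$ decays faster than any power of $|\xi|$. So (9) bounds the norm of the $j$-th summand by a constant times $\lambda_j^{-1}\delta\lambda^{-\beta}$. This proves (16) for $\gamma=1+\beta$.

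In each case, taking $\lambda=n^{-1/(2\gamma+d)}$ in (16) gives $\delta^2\gtrsim\mathfrak r_n(\gamma)$. Since $n^{-2}=o(\mathfrak r_n(\gamma))$, we conclude that $\mathcal E_n\gtrsim\mathfrak r_n(\gamma)$. The larger of the bounds that apply to a given rule is the one stated in its theorem. $\square$
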